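\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Sinf}{\mathbf{S}}
\newcommand{\sheaf}[1]{\mathcal{#1}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Dim}{\operatorname{Dim}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Information cohomology of singular laws:\\ the chain rule characterizes\\ the information dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Information cohomology of singular laws}
\institute{}
\maketitle

\begin{abstract}
The dimension of the affine carrier of a law is a $1$-cocycle in information cohomology, whose chain rule is the nullity-rank theorem. We show that this rule also determines the dimension of singular laws. Consider linear observables generated by at least two scalar ones, and the largest class of laws, stable under marginalization and conditioning, on which the local dimension exists and its mean obeys the chain rule. On this class, every $1$-cocycle is a multiple of the mean local dimension, which is R\'enyi's information dimension when the integer part has finite entropy. The only regularity assumed is the existence of the integrals in the chain rule. We also compute the $1$-cocycles on the largest stable class where the pointwise information at resolution $\varepsilon$ obeys the chain rule up to $o(\log 1/\varepsilon)$, even if the local dimension does not exist. Whether that class has a nonzero $1$-cocycle is independent of ZFC.
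\end{abstract}

\section{Introduction}

In the information cohomology of Baudot and Bennequin \cite{BB}, a $1$-cocycle is a family of functionals of probability laws that satisfies the chain rule
\begin{equation}\label{eq:intro}
\Phi(X,Y)=\Phi(Y)+\int \Phi(X\,|\,Y=y)\dd \Pp_Y(y).
\end{equation}
For discrete observables, under nondegeneracy hypotheses, the measurable solutions are the multiples of Shannon entropy \cite{BB,V-structures}. For vector-valued observables, Vigneaux found a solution of another kind: the dimension of the affine subspace that carries the law. He characterized it, together with the differential entropy, first on gaussian laws \cite{V-thesis} and then on laws with a density \cite{V-vector}. The second result concerns continuous functionals and is conditional on the existence of a suitable class of laws. He also pointed out that the dimension is the leading coefficient of Kolmogorov's $\varepsilon$-entropy.

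In those works the dimension is an integer that comes with the reference measure. We ask what the chain rule imposes when there is no reference measure. \emph{Must a cocycle that equals $1$ on the uniform law equal $\log 2/\log 3$ on the Cantor law?}

The natural candidate is R\'enyi's information dimension \cite{Renyi}. It does not always satisfy \eqref{eq:intro}: Geiger and Koch prove an inequality, show that it can be strict, and obtain equality for gaussian laws \cite[Lemma~4, Example~1, Cor.~10]{GK}. In fractal geometry the equality is called \emph{dimension conservation}, after Furstenberg \cite{Furstenberg}, and it is known for self-similar measures without rotations \cite{FJ}. For mixtures of rectifiable measures, the mean dimension and the chain rule of the entropy are studied in \cite{V-stratified}. These results concern a given notion of dimension. We know of no earlier result that recovers the dimension of singular laws from the rule.

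We prove such a result for any structure of linear observables generated by at least two scalar ones, with or without a discrete sector. On the largest class of laws where the mean local dimension is a cocycle, it spans the first cohomology (Theorem~\ref{thm:main}). No continuity, positivity, or invariance under translations or dilations is required. Some restriction on the laws is necessary, since the class of all laws has no nonzero cocycle (Remark~\ref{rem:all}).

The same theorem covers laws whose local dimension oscillates with the scale, provided that the information in the first $k$ binary digits obeys the chain rule up to $o(k)$, also after conditioning. Every cocycle is then the expectation of a linear functional of this sequence of informations. When all oscillations are allowed, the dimension extends to a cocycle under the continuum hypothesis, whereas it is consistent with ZFC that every cocycle is zero (Theorem~\ref{thm:independence}).

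Approximation by gaussian mixtures, the tool of \cite{V-vector}, is of no use without continuity. We use exact couplings instead. A recoding of digits turns the chain rule for linear maps into a chain rule for certain nonlinear maps of the line. We then write any law on the line as the image of a law of dimension one, with fibers whose value can be computed. Thus the ``rank'' is obtained from the ``nullity''.

\section{Some known facts about information cohomology}

We recall what is needed from \cite{V-structures,V-vector}. An \emph{information structure} consists of a poset $\Sinf$ of observables, with a terminal object $\top$, and a functor that assigns a measurable space $E_X$ to each observable and a measurable surjection to each arrow. The set $\sheaf S_X=\{Y: X\to Y\}$ is closed under the product $\wedge$, the space $E_\top$ is a point, and $E_{Y\wedge Z}$ injects into $E_Y\times E_Z$. The structure is \emph{finite} if all the $E_X$ are finite.

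A law on $E_Z$ turns the elements of $\sheaf S_Z$ into random variables. We write $\law(X)$ and $\law(X|Y=y)$ for their marginal and conditional laws. All our spaces are standard Borel, and all measures are completed. Hence conditional laws exist, can be iterated, and satisfy Fubini's theorem. A family $\sheaf Q$ of sets $\sheaf Q(X)$ of laws on $E_X$ is an \emph{adapted functor} if it is stable under marginalization and if, for $\rho\in\sheaf Q(X)$ and $Y\in\sheaf S_X$, almost every $\rho|_{Y=y}$ lies in $\sheaf Q(X)$.

The coefficients of the cohomology are real functionals on the sets $\sheaf Q(X)$. The monoid $\sheaf S_X$ acts on them by $Y.\phi(\rho)=\int\phi(\rho|_{Y=y})\dd\Pp_Y(y)$. There are no nonzero coboundaries in degree one. So $H^1$ is the space of \emph{$1$-cocycles}, the families of functionals $\Phi_X$ such that
\begin{equation}\label{eq:cocycle}
\Phi_{X\wedge Y}(\rho)=\Phi_Y(\law(Y))+\int\Phi_X(\law(X|Y=y))\dd\Pp_Y(y)
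\end{equation}
whenever $X\wedge Y$ exists and $\rho\in\sheaf Q(X\wedge Y)$. The case $X=Y$ shows that a cocycle vanishes on Dirac laws.

\section{A model with singular laws}

\subsection{Information structure and profiles}\label{sec:structure}

Let $E$ be a finite-dimensional real vector space and $\sheaf H$ any set of \emph{at least two} linear hyperplanes of $E$, called \emph{scalar observables}. Let $\Sinf_c$ be the poset of finite intersections of elements of $\sheaf H$, including $\top=E$, with $E_X=E/X$. The coordinate subspaces of $\Rr^n$ and the set of all its subspaces are examples, for $n\geq2$. As in \cite{V-vector}, we take the product $\Sinf=\Sinf_c\times\Sinf_d$ with a finite structure $\Sinf_d$. Here $\Sinf_d$ is arbitrary and may be trivial.

We identify each $E_X$ with a subset of some $\Rr^d$, by choosing a basis of its vector factor and labelling its finite factor by integers. In particular $E_L=\Rr$ for $L\in\sheaf H$. The structural surjections are then Lipschitz, and the injections $E_{Y\wedge Z}\to E_Y\times E_Z$ are bi-Lipschitz.

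Logarithms are in base $2$. For a discrete random variable $A$ and an arbitrary one $C$, let $i(A|C)$ be the value of $-\log\Pp(A=a\,|\,C)$ at $a=A$; we omit $C$ when it is constant. For a random vector $X$, let $[X]_k$ be the half-open dyadic cube of side $2^{-k}$ that contains it, and $[X]=([X]_k)_{k\geq0}$. The \emph{profile} of $X$ and its conditional profile are the nondecreasing random sequences
\[
\iota(X)=\big(i([X]_k)\big)_{k\geq0},\qquad \iota(X|C)=\big(i([X]_k|C)\big)_{k\geq0}.
\]
We write $u\approx v$ when $u_k-v_k=o(k)$. For random sequences, this is meant almost surely.

The next two lemmas are estimates of a kind that is standard in information-spectrum theory \cite{Han}. For sequences $A$, $B$ of discrete random variables, write $A\preceq B$ if there are numbers $e_k=o(k)$ and \emph{lists} $\Gamma_k(b)$, each with at most $2^{e_k}$ elements, such that almost surely $A_k\in\Gamma_k(B_k)$ for all large $k$. This relation is transitive. Write $A\sim B$ if $A\preceq B\preceq A$. If $f$ is Lipschitz, then $[f(X)]\preceq[X]$.

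\begin{lemma}\label{lem:lists}
\begin{enumerate}
\item[(a)] If $A\preceq B$, then $i(A_k|B_k,C)\approx0$ for every random variable $C$.
\item[(b)] If $A\sim B$, then $i(A_k|C)\approx i(B_k|C)$ for every random variable $C$.
\item[(c)] If $i(A_k|B_k)\approx0$, then $A\preceq B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The event that $A_k\in\Gamma_k(B_k)$ and $i(A_k|B_k,C)>e_k+2\log k$ has probability at most $k^{-2}$, so (a) follows from the Borel--Cantelli lemma. For (b), expand $i(A_k,B_k|C)$ in both orders and use (a). For (c), choose $r_1<r_2<\cdots$ such that $\sup_{k\geq r_n}i(A_k|B_k)/k$ exceeds $1/n$ with probability at most $2^{-n}$. Put $e_k=k/n$ for $r_n\leq k<r_{n+1}$. Almost surely $i(A_k|B_k)\leq e_k$ for large $k$, so we can take $\Gamma_k(b)=\{a:\Pp(A_k=a|B_k=b)\geq2^{-e_k}\}$. \qed
\end{proof}

In particular, up to $\approx$, profiles do not depend on our choice of coordinates.

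Let $\Lip$ be the space of real sequences $(u_k)_{k\geq0}$ with $u_0=0$ and bounded increments, and let $\Lip_0=\{u\in\Lip:u\approx0\}$. Let $K\subset\Lip$ consist of the sequences with increments in $[0,1]$; it is compact in the product topology. It contains the sequence $\kappa$ defined by $\kappa_k=k$.

\begin{lemma}\label{lem:lip}
For every random vector $X$ in $\Rr^d$ there is a random element $u(X)$ of $dK$, which is a Borel function of $X$, such that $\iota(X)\approx u(X)$.
\end{lemma}
\begin{proof}
Write $\iota=\iota(X)$. A cube of level $j$ contains $2^{d(k-j)}$ cubes of level $k$, so
\begin{equation}\label{eq:tail}
\Pp\big(\iota_k-\iota_j>d(k-j)+t\big)\leq2^{-t}\qquad(0\leq j<k).
\end{equation}
Put $w_k=\min_{0\leq j\leq k}(\iota_j+d(k-j))$. Taking $t=3\log k$ and summing over $j$ and $k$, we see that almost surely $\iota_k-3\log k\leq w_k\leq\iota_k$ for large $k$. Since $w_{k+1}=\min(w_k+d,\iota_{k+1})$ and $\iota_{k+1}\geq w_k$, the increments of $w$ lie in $[0,d]$. Take $u(X)=w-w_0$. \qed
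\end{proof}

A law $\rho=\law(X)$ \emph{has a local dimension} if $\iota_k(X)/k$ converges almost surely. In that case we put
\[
\Dim(\rho)=\Ee\Big[\lim_k\iota_k(X)/k\Big].
\]
Balls give the same limit as cubes. Indeed, the closed ball of center $X$ and radius $2^{-k}$ for the maximum norm contains $[X]_k$ and is covered by the $3^d$ cubes around it, and the cubes that are $k^2$ times lighter than this neighborhood have total mass at most $3^dk^{-2}$. If $[X]_0$ has finite entropy, then \eqref{eq:tail} makes $\iota_k(X)/k$ uniformly integrable, and $\Dim(\rho)$ equals R\'enyi's dimension $\lim_k H([X]_k)/k$.

\subsection{Conservative laws and integrable functionals}

We call a linear subspace $V\subset\Lip$ \emph{admissible} if it contains $\kappa$ and $\Lip_0$ and is Borel for the product topology. The smallest one is $V_1=\Rr\kappa+\Lip_0$, made of the $u\in\Lip$ such that $u_k/k$ converges, and the largest one is $\Lip$. Put $K_V=K\cap V$, and let $\overline V$ be the set of sequences $w$ such that $w\approx v$ for some $v\in V$. Almost surely, $\iota(X)\in\overline V$ is equivalent to $u(X)\in V$.

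\begin{definition}
A law on $E_X$ is \emph{$V$-conservative} if, for all arrows $X\to W\to Y$, almost surely $\iota(W)\in\overline V$ and
\begin{equation}\label{eq:cons}
\iota(W)\approx\iota(Y)+\iota(W|Y).
\end{equation}
Let $\sheaf C_V(X)$ be the set of these laws. Let $\sheaf Q_V$ be the union of all adapted functors contained in $\sheaf C_V$; it is itself adapted.
\end{definition}

By Lemma~\ref{lem:lists}, any law satisfies $\iota(W)-\iota(Y)\approx i([W]_k|[Y]_k)$. So \eqref{eq:cons} says that, up to $o(k)$ bits, the first $k$ digits of $Y$ predict those of $W$ as well as the exact value of $Y$ does. For a law in $\sheaf C_V(X)$ and arbitrary $W,U\in\sheaf S_X$, Lemma~\ref{lem:lists}(b) and \eqref{eq:cons} give
\begin{equation}\label{eq:difference}
\iota(W|U)\approx\iota(W\wedge U|U)\approx\iota(W\wedge U)-\iota(U).
\end{equation}

\begin{proposition}\label{prop:laws}
\begin{enumerate}
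\item[(a)] One has $\sheaf Q_V(X)=\sheaf C_V(X)$ if $\sheaf S_X$ is countable, and also if $X\in\Sinf_c$ and $\dim E_X\leq2$.
\item[(b)] The functor $\sheaf Q_V$ contains the finitely supported laws. It also contains the laws with a density on a product $A\times B$ of an affine subspace and a finite set, and their profile is $\approx(\dim A)\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Both conditions on $X$ pass to coarser observables, and $\sheaf C_V$ is stable under marginalization. It remains to check that $\sheaf C_V(X)$ is stable under conditioning by $U\in\sheaf S_X$. For $X\to W\to Y$, formula \eqref{eq:difference} gives $\iota(W|U)\in\overline V$ and
\[
\iota(W|U)\approx\iota(Y|U)+\iota(W|Y\wedge U).
\]
These are the conditions required of the conditional laws. If $\sheaf S_X$ is countable, one null set serves for all pairs $(W,Y)$. In the second case, for $U\neq\top$, the conditional laws are carried by affine lines, and almost all of them have their profile in $\overline V$. Such a law is $V$-conservative, because a linear map is either constant or bi-Lipschitz on a line.

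(b) Each of the two families is an adapted functor. For the first, all profiles are bounded. For the second, the profile is given by Lebesgue's differentiation theorem in coordinates adapted to $A$, and \eqref{eq:cons} is the nullity-rank theorem. \qed
\end{proof}

Thus $\sheaf Q_V$ contains all the laws of \cite{V-vector}. On a scalar observable it equals the set $\sheaf R_V$ of laws on $\Rr$ whose profile lies almost surely in $\overline V$.

\begin{example}
Consider a self-similar measure generated by finitely many maps $x\mapsto r_ix+t_i$ with $0<r_i<1$. This measure, each of its projections, and almost all the conditional measures on the fibers are exact-dimensional, and the dimensions add up \cite[Thm.~3.1, Cor.~3.2]{FJ}. Its linear images are measures of the same kind. Hence it is $V_1$-conservative, and it lies in $\sheaf Q_{V_1}$ when $\sheaf H$ is countable.
\end{example}

We take the largest possible module of coefficients. For an adapted functor $\sheaf Q$, let $\sheaf F(\sheaf Q)(X)$ consist of all functions $\phi:\sheaf Q(X)\to\Rr$ such that $y\mapsto\phi(\law(X|Y=y))$ is integrable for every $Z\to X$, every $Y\in\sheaf S_Z$ and every law in $\sheaf Q(Z)$. By Fubini's theorem this space is stable under the action. Any module of functionals whose action is given by absolutely convergent integrals is a submodule of $\sheaf F(\sheaf Q)$, and its $H^1$ is a subspace of $H^1(\Sinf,\sheaf F(\sheaf Q))$.

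A function is \emph{universally measurable} if it is measurable for the completion of every Borel probability measure. Let $V^*$ be the space of linear forms $\Lambda$ on $V$ that vanish on $\Lip_0$ and are bounded and universally measurable on $K_V$. We extend $\Lambda$ to $\overline V$ so that it is constant on the classes of $\approx$, and define
\begin{equation}\label{eq:PhiLambda}
\Phi^\Lambda_X(\rho)=\Ee\big[\Lambda(\iota(X))\big],\qquad\rho\in\sheaf Q_V(X).
\end{equation}
The integrand is bounded and measurable by Lemma~\ref{lem:lip}.

\begin{proposition}\label{prop:existence}
For $\Lambda\in V^*$, the family $\Phi^\Lambda$ is a $1$-cocycle with coefficients in $\sheaf F(\sheaf Q_V)$. Moreover, $\sheaf Q_{V_1}$ is the largest adapted functor whose laws have a local dimension and on which $\Dim$ is a $1$-cocycle.
\end{proposition}
\begin{proof}
By \eqref{eq:difference}, almost surely $\Lambda(\iota(X|Y))=\Lambda(\iota(X\wedge Y))-\Lambda(\iota(Y))$. This random variable is bounded, and its conditional expectation given $Y=y$ is $\Phi^\Lambda_X(\law(X|Y=y))$. This proves both integrability and \eqref{eq:cocycle}. For $V=V_1$ and $\Lambda(u)=\lim u_k/k$, we obtain $\Dim$.

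Now let $\sheaf Q$ be an adapted functor as in the statement. Take a law in $\sheaf Q(W)$ and an arrow $W\to Y$. Conditioning on $Y$ shows that the event $i([W]_k|Y)>i([W]_k|[Y]_k)+2\log k$ has probability at most $k^{-2}$. Therefore, almost surely,
\[
\lim_k\iota_k(W|Y)/k\leq\lim_k\iota_k(W)/k-\lim_k\iota_k(Y)/k.
\]
The cocycle condition says that the two sides have the same expectation. So they are almost surely equal, which is \eqref{eq:cons}. \qed
\end{proof}

\section{Determination of the $1$-cocycles}

Fix an admissible $V$ and a $1$-cocycle $(\Phi_X)$ with coefficients in $\sheaf F(\sheaf Q_V)$. For distinct $L,L'\in\sheaf H$ we identify $E_{L\wedge L'}$ with $E_L\times E_{L'}=\Rr^2$. If a real random variable $X$ has its law in $\sheaf R_V$, then the law of $(X,X)$ is carried by a line and belongs to $\sheaf Q_V(L\wedge L')$. Applying \eqref{eq:cocycle} in both orders gives $\Phi_L=\Phi_{L'}$. We denote this functional on $\sheaf R_V$ by $\Phi$, and abbreviate
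\[
\Phi(X)=\Phi(\law(X)),\qquad\Phi(X|Y)=\int\Phi(\law(X|Y=y))\dd\Pp_Y(y).
\]
Binary expansions are chosen so that they do not end in a string of ones.

\subsection{A chain rule for nonlinear maps}

We would like to apply \eqref{eq:cocycle} to a law carried by the graph of a map $\Rr\to\Rr$. Such a law must be conservative in \emph{every} direction that occurs in $\sheaf H$. We achieve this by inserting a sparse set of zeros among the digits of the second coordinate, which flattens the graph.

\begin{lemma}\label{lem:dilution}
Let $X,Y$ be real random variables with $[Y]\preceq[X]$. There is an injective Borel map $\tau:\Rr\to\Rr$ such that $Y'=\tau(Y)$ satisfies $[Y']\sim[Y]$ and, for all real $a\neq0$ and $b$,
\[
[X]\preceq[aX+bY'],\qquad[Y]\preceq[aY+bY'].
\]
\end{lemma}
\begin{proof}
Let $\Gamma_k$ and $e_k\geq1$ witness $[Y]\preceq[X]$. Put
\[
\omega(n)=\max_{1\leq l\leq n}\big\lceil\sqrt{l\,e_l}\,\big\rceil,\qquad\sigma(n)=n+\omega(n).
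\]
Then $\omega$ is nondecreasing, $\omega(n)=o(n)$ and $e_n=o(\omega(n))$. For $y=\lfloor y\rfloor+\sum_{n\geq1}y_n2^{-n}$, define $\tau(y)=\lfloor y\rfloor+\sum_{n\geq1}y_n2^{-\sigma(n)}$. The cubes $[Y]_n$ and $[Y']_{\sigma(n)}$ determine each other. So $[Y]_n$ determines $[Y']_n$, and $[Y']_n$ leaves at most $2^{\omega(n)}$ values for $[Y]_n$. This proves $[Y']\sim[Y]$.

Let $T=aX+bY'$. The cubes $[T]_n$ and $[Y']_n$ confine $X$ to an interval of length $2^{-n}(1+|b|)/|a|$. They therefore leave at most $c$ values for $[X]_n$, with $c$ independent of $n$. Put $k_1=1$ and $k_{j+1}=\sigma(k_j)$. Each element of $\Gamma_{k_j}([X]_{k_j})$ gives one candidate for $[Y']_{k_{j+1}}$. Hence, from $[X]_{k_j}$ and $[T]_{k_{j+1}}$, we can form a list of at most $c\,2^{e_{k_j}}$ candidates for $[X]_{k_{j+1}}$. Call this operation step $j$. Almost surely, its list contains the true value for all large $j$.

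Given $k\geq1$, let $p$ and $q$ be the largest indices with $k_p\leq\sqrt k$ and $k_q\leq k$. Start from all the intervals of level $k_p$ in $[-k,k)$. Apply the steps $p,\dots,q-1$ successively to every candidate, and finally subdivide from level $k_q$ to level $k$. The resulting list depends only on $[T]_k$. Since $p\to\infty$ with $k$, almost surely it contains $[X]_k$ for large $k$. The logarithm of its size is at most
\[
\log(2k)+\sqrt k+\sum_{j<q}(e_{k_j}+\log c)+\omega(k).
\]
This is $o(k)$, because $e_{k_j}+\log c=o(k_{j+1}-k_j)$. So $[X]\preceq[T]$. The same argument applies to $Y$ in place of $X$, with lists of one element in place of the $\Gamma_k$. \qed
\end{proof}

\begin{proposition}\label{prop:transfer}
Let $X,Y$ be real random variables with laws in $\sheaf R_V$. Suppose that $Y$ is almost surely a Borel function of $X$, that $[Y]\preceq[X]$, and that $\iota(X)\approx\iota(Y)+\iota(X|Y)$. Then the integral $\Phi(X|Y)$ exists and
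\[
\Phi(X)=\Phi(Y)+\Phi(X|Y).
\]
\end{proposition}
\begin{proof}
Take $Y'$ from Lemma~\ref{lem:dilution} and put $P=(X,Y')$, so that $[P]\sim[X]$. We claim that $\law(P)\in\sheaf C_V(L\wedge L')$. Only the arrows from $L\wedge L'$ to a scalar observable $T=aX+bY'$ need to be checked. If $a\neq0$, then $[T]\sim[P]$, so Lemma~\ref{lem:lists} gives $\iota(T)\approx\iota(P)$ and $\iota(P|T)\approx0$. If $a=0$, then $[T]\sim[Y]$, and $T$ and $Y$ generate the same $\sigma$-algebra. So $\iota(T)\approx\iota(Y)$ and $\iota(P|T)\approx\iota(X|Y)$. In both cases $\iota(T)\in\overline V$ and \eqref{eq:cons} holds.

By Proposition~\ref{prop:laws}(a), we may apply \eqref{eq:cocycle} to $\law(P)$ in both orders. The laws of $Y'$ given $X$ are Dirac laws, so $\Phi(X)=\Phi(Y')+\Phi(X|Y)$. The same reasoning for the pair $(Y,Y')$ gives $\Phi(Y)=\Phi(Y')$. \qed
\end{proof}

\subsection{A formula for laws on the line}

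Given $u\in K_V$, say that the law of a real random variable $X$ has \emph{type} $u$ if it has no atoms and $\iota(X)\approx u$. We compare two such laws through their monotone coupling, which also underlies the interval algorithm of \cite{HH}.

\begin{lemma}\label{lem:type}
The functional $\Phi$ takes the same value on all laws of type $u$.
\end{lemma}
\begin{proof}
Realize two such laws as $X=F^{-1}(U)$ and $X'=G^{-1}(U)$, where $U$ is uniform on $(0,1)$ and $F^{-1},G^{-1}$ are the quantile functions. As there are no atoms, $U=F(X)=G(X')$. So $X$ and $X'$ are functions of each other.

The level sets of $[X]_k$ and of $[X']_k$ form two partitions of $(0,1)$ into intervals. Let $J_k$ and $J_k'$ be the intervals that contain $U$. The probability that $U$ is within $k^{-2}|J_k|$ of an endpoint of $J_k$ is at most $2k^{-2}$, and likewise for $J'_k$. Hence, almost surely for large $k$,
\[
|J_k\cap J'_k|\geq k^{-2}\min(|J_k|,|J_k'|).
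\]
It follows that $i([X]_k,[X']_k)\approx u$, and so $i([X']_k|[X]_k)\approx0$. Lemma~\ref{lem:lists}(c) gives $[X']\preceq[X]$. Since $\iota(X|X')=0$ and $\Phi(X|X')=0$, Proposition~\ref{prop:transfer} gives $\Phi(X)=\Phi(X')$. \qed
\end{proof}

Let $\Nn=\{1,2,\dots\}$, and let $\beta_1,\beta_2,\dots$ be independent fair bits. For $M\subset\Nn$, put
\[
X_M=\sum_{k\in M}\beta_k2^{-k},\qquad c_M=\big(|M\cap[1,k]|\big)_{k\geq0}\in K.
\]
Almost surely $\iota(X_M)=c_M$, and $X_M$ has no atoms if $M$ is infinite.

Put $n_j=j(j+1)/2$, and divide $\Nn$ into the blocks $I_j=\{n_{j-1}+1,\dots,n_j\}$, of length $j$. For $u\in K$, let $M(u)$ consist of the first $\lfloor u_{n_j}-u_{n_{j-1}}\rfloor$ elements of each $I_j$. On $I_j$, the sequences $c_{M(u)}$ and $u$ differ by at most $2j$, so $c_{M(u)}\approx u$. Adding to $M(u)$ an infinite set of density zero, we see that laws of every type $u\in K_V$ exist. Let $m(u)$ be the value of $\Phi$ on them. By definition, $m(u)=m(v)$ if $u\approx v$.

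\begin{lemma}\label{lem:additive}
If $u$, $v$ and $u+v$ belong to $K_V$, then $m(u+v)=m(u)+m(v)$.
\end{lemma}
\begin{proof}
Let $M=M(u)$, and let $M'$ consist of the \emph{last} $\lfloor v_{n_j}-v_{n_{j-1}}\rfloor$ elements of each $I_j$. These sets are disjoint. After modifying them on a set of density zero, we may assume that they are also infinite. Proposition~\ref{prop:transfer} applies to $X=X_{M\cup M'}$ and $Y=X_M$, since $[X]_k$ determines $[Y]_k$ and $\iota(X|Y)=c_{M'}$. The laws of $X$, of $Y$, and of $X$ given $Y$ have types $u+v$, $u$ and $v$ respectively. \qed
\end{proof}

A general law has a random profile, and conditioning on it does not reduce the problem to Lemma~\ref{lem:type}: the local dimension at a point may determine the point. Instead we complete the law to one of type $\kappa$. The construction is a form of homophonic coding \cite{JKM}.

\begin{proposition}\label{prop:formula}
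If $Y$ has its law in $\sheaf R_V$, then $m(u(Y))$ is integrable and
\[
\Phi(Y)=\Ee\big[m(u(Y))\big].
\]
\end{proposition}
\begin{proof}
Let $\xi_0=\lfloor Y\rfloor$, and for $j\geq1$ let $\xi_j\in\{0,1\}^j$ be the word formed by the digits of $Y$ in the block $I_j$. Fix a value of $(\xi_0,\dots,\xi_{j-1})$ of positive probability, and let $p_j(\xi)$ be the conditional probability that $\xi_j=\xi$. The numbers
\[
N_j(\xi)=\lceil2^jp_j(\xi)\rceil+1,\qquad\xi\in\{0,1\}^j,
\]
have sum at most $3\cdot2^j<2^{j+2}$. So we can choose pairwise disjoint sets $\Omega_j(\xi)\subset\{0,1\}^{j+2}$, of sizes $N_j(\xi)$, that avoid the word $1\cdots1$. Like $p_j$ and $N_j$, these sets depend on $(\xi_0,\dots,\xi_{j-1})$.

Given $Y$, draw independent words $\zeta_j$, uniform in $\Omega_j(\xi_j)$. Let $Z$ be the real number with integer part $\xi_0$ and binary digits $\zeta_1\zeta_2\cdots$. Put $n_j'=n_j+2j$. The cube $[Z]_{n'_j}$ encodes $(\xi_0,\zeta_1,\dots,\zeta_j)$, from which we decode $\xi_1,\dots,\xi_j$ successively. So $Y$ is a function of $Z$. For $k\in I_j$, the cube $[Z]_k$ leaves at most $2^{3j}$ values for $[Z]_{n'_j}$, hence for $[Y]_k$. So $[Y]\preceq[Z]$. By construction,
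\begin{equation}\label{eq:filling}
\iota_{n'_j}(Z|Y)=\sum_{l=1}^j\log N_l(\xi_l),\qquad\iota_{n_j'}(Z)=\iota_{n_j}(Y)+\iota_{n'_j}(Z|Y).
\end{equation}
We have $\iota_{n_j}(Y)\geq-\sum_{l=1}^j\log p_l(\xi_l)$ and $\log N_l(\xi_l)\geq l+\log p_l(\xi_l)$, so $\iota_{n_j'}(Z)\geq n_j$. Profiles are nondecreasing and $n'_{j+1}/n_j\to1$. Together with the upper bound of Lemma~\ref{lem:lip}, this gives $\iota(Z)\approx\kappa$. By \eqref{eq:filling}, the relation
\[
\iota(Z|Y)\approx\kappa-u(Y)
\]
holds along the indices $n_j'$. It holds along all indices, because the left side is nondecreasing and the right side has bounded increments.

Almost surely $N_l(\xi_l)\geq2$ for all $l$, so neither the conditional laws of $Z$ nor its law have atoms. Thus $Z$ has type $\kappa$, and its law given $Y$ almost surely has type $\kappa-u(Y)\in K_V$. Proposition~\ref{prop:transfer} shows that $m(\kappa-u(Y))$ is integrable and that
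\[
m(\kappa)=\Phi(Y)+\Ee\big[m(\kappa-u(Y))\big].
\]
Finally, $m(\kappa-u(Y))=m(\kappa)-m(u(Y))$ by Lemma~\ref{lem:additive}. \qed
\end{proof}

\subsection{Automatic regularity and main result}

\begin{lemma}\label{lem:regular}
The function $m$ is the restriction to $K_V$ of an element of $V^*$.
\end{lemma}
\begin{proof}
Let $\nu$ be a Borel probability measure on $K_V$. Draw $v$ with law $\nu$, independently of the bits $\beta_k$, and put $Y=X_{M(v)}$ and $A_k=M(v)\cap[1,k]$. For $k\in I_j$, the variable $A_k$ takes at most $(j+1)!=2^{o(k)}$ values. Hence $i(A_k)\approx0$ and $[Y]\sim([Y]_k,A_k)_k$. By Lemma~\ref{lem:lists},
\[
\iota(Y)\approx\big(i(A_k)+i([Y]_k|A_k)\big)_k\approx c_{M(v)}\approx v.
\]
So $\law(Y)\in\sheaf R_V$, and $m(v)=m(u(Y))$ almost surely. By Proposition~\ref{prop:formula}, $m(v)$ is an integrable function of $(v,\beta)$. By Fubini's theorem, $m$ is $\nu$-integrable.

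Since $\nu$ is arbitrary, $m$ is universally measurable. It is also bounded: otherwise we could give mass $2^{-n}$ to a point where $|m|\geq2^n$, for each $n$.

For a nondecreasing $u\in V$, put $\Lambda(u)=n\,m(u/n)$, where $n$ is a positive integer such that $u/n\in K$. By Lemma~\ref{lem:additive}, this does not depend on $n$ and is additive in $u$. Since $\kappa\in V$, every element of $V$ is a difference of two nondecreasing ones, so $\Lambda$ extends additively to $V$. For $u\in K_V$, the function $t\mapsto\Lambda(tu)$ is additive and bounded on $[0,1]$, hence linear. So $\Lambda$ is linear. Finally, if $w\in\Lip_0$ has increments in $[-\frac12,\frac12]$, then $\Lambda(w)=m(\kappa/2+w)-m(\kappa/2)=0$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Sinf=\Sinf_c\times\Sinf_d$, where $\Sinf_c$ is generated by at least two scalar observables and $\Sinf_d$ is a finite structure, possibly trivial. For every admissible $V$, the map $\Lambda\mapsto\Phi^\Lambda$ defined by \eqref{eq:PhiLambda} is an isomorphism
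\[
V^*\;\cong\;H^1(\Sinf,\sheaf F(\sheaf Q_V)).
\]
In particular, $H^1(\Sinf,\sheaf F(\sheaf Q_{V_1}))=\Rr\cdot\Dim$.
\end{theorem}
\begin{proof}
The map is well defined by Proposition~\ref{prop:existence}. It is injective, because $\Phi^\Lambda$ equals $\Lambda(u)$ on laws of type $u$, and $K_V$ spans $V$.

Given a cocycle $\Phi$, Proposition~\ref{prop:formula} and Lemma~\ref{lem:regular} provide $\Lambda\in V^*$ such that the cocycle $\Psi=\Phi-\Phi^\Lambda$ vanishes on all scalar observables. By \eqref{eq:cocycle}, $\Psi_{L\wedge W}(\rho)=\Psi_W(\law(W))$ for every $L\in\sheaf H$ and every $W$. Each observable is a product of finitely many scalar ones and of some $D\in\Sinf_d$. So it suffices to show that $\Psi_D=0$.

Given a law $p$ on $E_D$, let $\rho$ be a law on $E_{L\wedge D}$ with marginal $p$, under which $L$ is an injective function of $D$. It is finitely supported, so it belongs to $\sheaf Q_V$, and $\Psi_D(p)=\Psi_{L\wedge D}(\rho)$. Now apply \eqref{eq:cocycle} conditioning on $L$. The marginal term vanishes and the conditional laws of $D$ are Dirac laws, so $\Psi_{L\wedge D}(\rho)=0$.

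For the last assertion, $V_1/\Lip_0$ has dimension one. \qed
\end{proof}

So the question in the introduction has a positive answer on every $\sheaf Q_V$. The hypothesis on $\sheaf H$ cannot be dropped: with one scalar observable and no discrete sector, \eqref{eq:cocycle} only says that $\Phi$ vanishes on Dirac laws.

\begin{remark}
By Proposition~\ref{prop:laws}(b), a cocycle on $\sheaf Q_V$ equals $\Lambda(\kappa)\dim A$ on the laws with a density on $A\times B$. Of the two information measures in \cite{V-vector}, only the dimension extends to $\sheaf Q_{V_1}$.
\end{remark}

\begin{remark}\label{rem:all}
For the functor $\Pi$ of all laws, $H^1(\Sinf,\sheaf F(\Pi))=0$. Indeed, restrict a cocycle to $\sheaf Q_{\Lip}$, which contains all laws on the line by Lemma~\ref{lem:lip}. In $\Pi$, we can apply \eqref{eq:cocycle} to the monotone coupling of any two atomless laws, so $m$ is constant. Being additive, $m$ is zero. The cocycle therefore vanishes on scalar observables, and the argument used for $\Psi$ shows that it vanishes everywhere.
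\end{remark}

\section{Laws without a local dimension}

It remains to see whether the dimension extends from $\sheaf Q_{V_1}$ to $\sheaf Q_{\Lip}$. We identify the power set of $\Nn$ with the Cantor space $2^\Nn$ and use two known facts.

A \emph{medial limit}, in the sense of \cite{Larson}, is a finitely additive probability on $2^\Nn$ that vanishes on finite sets and is a universally measurable function. Mokobodzki and Christensen proved that medial limits exist under the continuum hypothesis \cite{Meyer,Christensen}.

The \emph{filter dichotomy} is the following statement. For every proper filter $\mathfrak F$ on $\Nn$ that contains the cofinite sets, there is a finite-to-one map $h:\Nn\to\Nn$ such that $h(\mathfrak F)=\{M:h^{-1}M\in\mathfrak F\}$ is either the cofinite filter or an ultrafilter. It is consistent relative to ZFC \cite{BL}.

\begin{theorem}\label{thm:independence}
Let $\Sinf$ be as in Theorem~\ref{thm:main}, and put $H^1=H^1(\Sinf,\sheaf F(\sheaf Q_{\Lip}))$.
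\begin{enumerate}
\item[(a)] If $\Phi\in H^1$ and $\Phi_L$ is Borel for the weak topology, for some $L\in\sheaf H$, then $\Phi=0$.
\item[(b)] There is a nonzero nonnegative cocycle in $H^1$ if and only if there is a medial limit. In that case $\Dim$ extends to $\sheaf Q_{\Lip}$ and $H^1$ has infinite dimension.
\item[(c)] Under the filter dichotomy, $H^1=0$.
\end{enumerate}
Hence, if ZFC is consistent, it decides neither whether $H^1=0$ nor whether $\Dim$ extends to a cocycle on $\sheaf Q_{\Lip}$.
\end{theorem}
\begin{proof}
Write a cocycle as $\Phi^\Lambda$, and put $\mu(M)=\Lambda(c_M)=\Phi(X_M)$. Then $\mu$ is a bounded, finitely additive signed measure that vanishes on finite sets. It is universally measurable, because $M\mapsto c_M$ is continuous. Taking increments identifies $\Lip$ with $\ell^\infty$, where $\Lambda$ is norm-continuous and the $c_M$ span a dense subspace. So $\mu=0$ implies $\Lambda=0$.

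(a) The map $M\mapsto\law(X_M)$ is continuous, so $\mu$ is Borel. We use a classical category argument, cf.~\cite{Christensen}. Let $N\subset\Nn$ be infinite. Since $\mu$ is invariant under finite modifications, the topological zero-one law makes it equal to a constant $c$ on a comeager subset of $2^N$. For $r\geq2$, each map $\{1,\dots,r\}^N\to2^N$ that selects a color class is continuous and open. So $N$ has a partition into $r$ sets of measure $c$. Thus $\mu(N)=2c=3c$, and $\mu(N)=0$.

(b) If the cocycle is nonzero and nonnegative, then $\mu/\mu(\Nn)$ is a medial limit. Conversely, let $\theta$ be a medial limit. For an infinite set $T=\{t_1<t_2<\cdots\}\subset\Nn$, put
\[
\Lambda_T(u)=\int\frac{u_{t_n}}{t_n}\dd\theta(n).
\]
On $K$, this is the uniform limit as $r\to\infty$ of the universally measurable functions $r^{-1}\sum_{l=1}^r\theta\{n:u_{t_n}/t_n\geq l/r\}$. So $\Lambda_T\in\Lip^*$, and it defines a nonnegative cocycle that extends $\Dim$.

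Choose disjoint infinite sets $T_1,T_2,\dots\subset\{n!:n\geq2\}$. Let $M_i$ be the union of the integer intervals $((n-1)!,n!]$ with $n!\in T_i$. Then $\Lambda_{T_j}(c_{M_i})$ is $1$ if $i=j$ and $0$ otherwise, so the $\Lambda_{T_j}$ are linearly independent.

(c) We adapt to signed measures Larson's proof that the filter dichotomy excludes medial limits \cite{Larson}. Suppose that $\mu(N)\neq0$ for some $N$. Replacing $\mu$ by $\mu(\,\cdot\cap N)$, we may assume $\mu(\Nn)\neq0$. The total variation $|\mu|$ is finite, and $\mathfrak F=\{M:|\mu|(\Nn\setminus M)=0\}$ is a proper filter that contains the cofinite sets. Take $h$ from the dichotomy.

If $h(\mathfrak F)$ is the cofinite filter, then $|\mu|(h^{-1}M)>0$ for every infinite $M$. Applied to an uncountable almost disjoint family, this contradicts the finiteness of $|\mu|$. So $h(\mathfrak F)$ is an ultrafilter, and it is nonprincipal because $h$ is finite-to-one. Its indicator function is $M\mapsto\mu(h^{-1}M)/\mu(\Nn)$, which is universally measurable. This contradicts Sierpi\'nski's theorem that a nonprincipal ultrafilter is not measurable for the coin-tossing measure. \qed
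\end{proof}

\end{document}
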